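# Which Variable Matrices Drive the SQP Merit Function to Zero?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the unit-step sequential quadratic programming (SQP) method with variable matrices, on convex programs having a K-T multiplier whose Lagrangian has an $L$-Lipschitz gradient. In dimension $n\ge4$ we find all compact sets of positive definite matrices from which the method may choose freely and still converge on every such program. The matrices must be proportional, and the extreme values $\beta_-\le\beta_+$ of their least eigenvalue must satisfy
$$\beta_->\tfrac34L,\qquad \sqrt{\beta_-/\beta_+}+\sqrt{\beta_-/L-\tfrac34}\ \ge\ \tfrac12 .$$
Thus admitting larger matrices, which means smaller step sizes, can destroy convergence. For bounded, reflexive and connected rules for updating a scalar matrix, we give an exact spectral test for uniform summability of the merit function. We also find exactly how fast the scalar may decrease. For bounded scalars with infimum above $3L/4$, halving is always safe, while division by three is not.

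**Mathematics Subject Classification:** 90C25, 90C55, 49M37

**Keywords:** SQP subproblem; Merit function; Variable metric; Cycle; Convergence

## 1 Introduction

Our object is the convex program
$$(CP)\qquad \min\{f(x):x\in S\},\qquad S=\{x\in\mathbb R^n\mid c_i(x)\le0,\ i=1,\dots,m\},$$
with $f$ and all $c_i$ convex and continuously differentiable on $\mathbb R^n$. For $x\in\mathbb R^n$ and a symmetric positive definite matrix $B$, the SQP subproblem and its merit function are given by
$$\phi(x,B)=\max_{y\in S(x)}\Big\{\langle\nabla f(x),x-y\rangle-\tfrac12\langle B(y-x),y-x\rangle\Big\},$$
$$S(x)=\{y\mid c_i(x)+\langle\nabla c_i(x),y-x\rangle\le0,\ i=1,\dots,m\}\supseteq S .$$
Let $y^*(x,B)$ be the maximizer. An *SQP sequence* starts at any $x_0$ and satisfies
$$x_{k+1}=y^*(x_k,B_k).$$
It uses no line search or penalty function. It may leave $S$, and then $\phi$ may be negative. We make two assumptions.

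**(A1)** $(CP)$ has a K-T point with a multiplier $\lambda\ge0$ for which $\nabla f+\sum_i\lambda_i\nabla c_i$ is $L$-Lipschitz on $\mathbb R^n$, where $L>0$.

**(A2)** The eigenvalues of all $B_k$ lie in an interval $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$.

A merit function of this kind was introduced by Taji and Fukushima [2]. The paper [1] derives an error bound from $\phi$ under weak sharp minima [3]. It then studies feasible sequences, with freely varying bounded matrices, under the hypothesis
$$\lim_{k\to\infty}\phi(x_k,B_k)=0. \tag{1.1}$$
We ask how much freedom in the matrices is compatible with the SQP iteration itself producing (1.1). We ask the same about the stronger estimate
$$\sum_{k\ge1}|\phi(x_k,B_k)|\le C\operatorname{dist}(x_0,S^*)^2, \tag{1.2}$$
where $S^*$ is the solution set.

With affine constraints and $B_k=\beta_kI$, the iteration is gradient projection. There $\lambda_{\min}>L/2$ suffices and $\lambda_{\max}$ plays no role. With nonlinear constraints the answer is different.

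Let the $B_k$ be chosen freely from a compact set, on which the least eigenvalue has minimum $\beta_-$ and maximum $\beta_+$. Theorem 5.2 shows, for $n\ge4$, that (1.1) always holds if and only if the matrices are proportional and
$$\beta_->\tfrac34L,\qquad \sqrt{\beta_-/\beta_+}+\sqrt{\beta_-/L-\tfrac34}\ \ge\ \tfrac12 . \tag{1.3}$$
For example, every choice of $\beta_k\in[7L/9,\,7L]$ gives convergence. Switching between $7L/9$ and $8L$ can give a cycle, although each value is safe by itself.

Theorem 5.1 treats rules that restrict which scalar may follow which. It reduces (1.2) to the positivity of explicit tridiagonal matrices. Theorem 5.3 determines exactly how fast $\beta_k$ may decrease when it is allowed to increase at any speed. Our convergence statements hold in every dimension. The counterexamples are given for $n\ge4$, and each has a linear objective, smooth constraints, a Slater point and a sharp minimum.

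Among earlier work, the closest is that on the linearization method of Pshenichnyi (see [4]), including the small-step convergence theory of Antipin, Nedić and Jaćimović [5], and the accelerated method of Zhang and Lan [6]. The latter shows that the proximal parameter need only be proportional to the smoothness constant of the Lagrangian near an optimal multiplier. Testing the subproblem against such a multiplier, as in our Lemma 3.1, is an idea from this line of work. Unit steps are analyzed locally in [7], and a related subproblem with only active or violated constraints is studied in [8, 9]. Combettes and Vũ [10] treat variable metric projection methods under a summability condition on the changes of metric. These works give sufficient conditions, whereas our conditions on the variation of the matrices are also necessary.

The constant $3/4$ is familiar from linearized augmented Lagrangian methods [11]. Our use of interpolation and cycles is in the spirit of [12, 13]. Passing from a positive quadratic form to a Lyapunov function by a Riccati equation is a classical device in control theory [14].

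Section 2 fixes notation. Section 3 proves a descent inequality and its consequences. Section 4 constructs programs with prescribed SQP sequences. Section 5 contains the main theorems.

## 2 Definitions and Symbols

Dividing $f$, $\lambda$ and the $B_k$ by $L$ does not change the iterates, so from now on $L=1$. Let $\mathcal P$ be the class of problems $(CP)$ in $\mathbb R^n$, with any $m$, that satisfy (A1). Let $f^*$ be the optimal value and put
$$h=f+\sum_i\lambda_ic_i-f^*.$$
The function $h$ is convex and nonnegative, and it vanishes on $S^*$. Since $\nabla h$ is 1-Lipschitz,
$$h(y)\le h(x)+\langle\nabla h(x),y-x\rangle+\tfrac12\|y-x\|^2,\qquad \|\nabla h(x)\|^2\le2h(x). \tag{2.1}$$

Along an SQP sequence we write $d_k=x_{k+1}-x_k$, $p_k=\nabla h(x_k)$ and $\phi_k=\phi(x_k,B_k)$. If $B_k=I/t_k$, we say that the sequence has *steps* $t_k$. Coordinates of $x$ are denoted by $x^{(i)}$.

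A problem in $\mathcal P$ is called *regular* if $f$ is linear, the $c_i$ are $C^\infty$, Slater's condition holds, and $f(x)-f^*\ge\alpha\|x-x^*\|$ on $S$ for some $\alpha>0$ and $x^*\in S$.

A *cycle* is an SQP sequence in which $(x_k,B_k)$ has a period $N\ge2$ and $x_0,\dots,x_{N-1}$ are distinct. On a cycle, $B_k$ is therefore a function of $x_k$. If $f$ is linear, then
$$\sum_{k=i}^{j-1}\phi_k=f(x_i)-f(x_j)-\frac12\sum_{k=i}^{j-1}\langle B_kd_k,d_k\rangle, \tag{2.2}$$
so (1.1) fails on every cycle of a regular problem.

For real $u,u',\theta,\theta'$ and $t>0$, define
$$e_t(u,u')=(u'-u)^2+tu(2u'-u),\qquad M(t,\theta,\theta')=\begin{pmatrix}1-t+\theta&t-1\\ t-1&1-\theta'\end{pmatrix}.$$
For vectors or scalars $a,b$, put $M[a,b]=M_{11}\|a\|^2+2M_{12}\langle a,b\rangle+M_{22}\|b\|^2$. Then
$$M(t,\theta,\theta')[u,u']=e_t(u,u')+\theta u^2-\theta'u'^2. \tag{2.3}$$

An *update rule* is a nonempty set $\mathcal T\subseteq[t_-,t_+]\subset(0,\infty)$ with a relation $t\to t'$, read "$t'$ may follow $t$". We require the relation to be *reflexive* ($t\to t$ for all $t$) and *connected* (every value can be reached from every other in finitely many moves). A finite or infinite sequence in $\mathcal T$ is *admissible* if $t_k\to t_{k+1}$ throughout.

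Let $J(t_1,\dots,t_N)$ be the symmetric tridiagonal matrix with
$$J_{kk}=2-t_k,\qquad J_{k,k+1}=t_k-1 .$$
The *index* $\sigma$ of a rule is the infimum of the least eigenvalue of $J$ over all finite admissible sequences. If $u\in\mathbb R^N$ is extended by zeros, then $\langle Ju,u\rangle=\sum_{k\in\mathbb Z}e_{t_k}(u_k,u_{k+1})$, whatever the steps outside $1,\dots,N$. By truncation,
$$\sum_{k\in\mathbb Z}e_{t_k}(u_k,u_{k+1})\ge\sigma\sum_{k\in\mathbb Z}u_k^2 \tag{2.4}$$
for every admissible two-sided sequence $(t_k)$ and every square-summable $(u_k)$.

## 3 Properties of the SQP Step

Put $\ell_k=f(x_k)+\langle\nabla f(x_k),d_k\rangle-f^*$.

**Lemma 3.1.** *For every $x^*\in S^*$,*
$$h(x_k)+\langle p_k,d_k\rangle\le\ell_k\le\langle B_kd_k,x^*-x_{k+1}\rangle. \tag{3.1}$$

*Proof.* The left side equals $\ell_k+\sum_i\lambda_i[c_i(x_k)+\langle\nabla c_i(x_k),d_k\rangle]$, and each bracket is nonpositive. Since $x^*\in S(x_k)$, optimality of $x_{k+1}$ gives $\langle\nabla f(x_k)+B_kd_k,x^*-x_{k+1}\rangle\ge0$, as in [1, Lemma 4.2]. Convexity of $f$ gives $\ell_k\le\langle\nabla f(x_k),x_{k+1}-x^*\rangle$. Together these yield the right inequality. ∎

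In the rest of this section the sequence has steps $t_k\in[t_-,t_+]\subset(0,\infty)$. Given numbers $\theta_k\in[0,1]$ and $x^*\in S^*$, put
$$V_k(x^*)=\|x_k-x^*\|^2+2\theta_kh(x_k),\qquad M_k=M(t_k,\theta_k,\theta_{k+1}),$$
$$b_k=h(x_k)+\langle p_k,d_k\rangle+\tfrac12\|d_k\|^2-h(x_{k+1})\ge0 .$$

**Lemma 3.2.** *We have*
$$V_k-V_{k+1}\ge M_k[p_k,p_k+d_k]+(t_k+\theta_k-\theta_{k+1})\big(2h(x_k)-\|p_k\|^2\big)+2\theta_{k+1}b_k. \tag{3.2}$$
*If $M_k\succeq0$, all three terms on the right are nonnegative.*

*Proof.* By the right inequality of (3.1),
$$\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2=\|d_k\|^2+2\langle d_k,x^*-x_{k+1}\rangle\ge\|d_k\|^2+2t_k\ell_k. \tag{3.3}$$
Use the left inequality of (3.1), and express $h(x_{k+1})$ through $b_k$. This bounds $V_k-V_{k+1}$ below by
$$(1-\theta_{k+1})\|d_k\|^2+2(t_k-\theta_{k+1})\langle p_k,d_k\rangle+2(t_k+\theta_k-\theta_{k+1})h(x_k)+2\theta_{k+1}b_k,$$
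which equals the right side of (3.2). The last assertion follows from (2.1) and $t_k+\theta_k-\theta_{k+1}=M_k[1,1]$. ∎

**Lemma 3.3.** *If all $M_k\succeq0$ and $d_k\to0$, then $x_k$ converges to a point of $S^*$.*

*Proof.* For each $x^*\in S^*$ the sequence $V_k(x^*)$ is nonincreasing, so $(x_k)$ is bounded. Let $\bar x$ be a cluster point. Passing to the limit in $x_{k+1}\in S(x_k)$ gives $\bar x\in S$. Passing to the limit in (3.1) gives $f(\bar x)\le f^*$. Thus $\bar x\in S^*$. The nonincreasing sequence $V_k(\bar x)$ has a subsequence tending to zero, so $x_k\to\bar x$. ∎

**Theorem 3.1.** *Suppose there are $\theta_k\in[0,1]$ and $\eta>0$ with $M_k\succeq\eta I$ for all $k$. Then $x_k$ converges to a point of $S^*$, and (1.2) holds with $C$ depending only on $\eta,t_-,t_+$.*

*Proof.* Let $x^*$ be the solution nearest to $x_0$ and put $D=\|x_0-x^*\|$. By (2.1), $V_0\le2D^2$. By (3.2),
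$$V_k-V_{k+1}\ge\eta\big(\|p_k\|^2+\|p_k+d_k\|^2\big)\ge\tfrac\eta2\|d_k\|^2 .$$
Hence $\sum\|d_k\|^2\le4D^2/\eta$, and Lemma 3.3 gives convergence.

By (3.1), (2.1) and $h\ge0$, we have $\ell_k\ge-\frac12\|d_k\|^2$. Thus $|\ell_k|\le\ell_k+\|d_k\|^2$, and summing (3.3) gives
$$t_-\sum|\ell_k|\le\tfrac12D^2+t_+\sum\|d_k\|^2 .$$
Since $f$ and $h-f$ are convex, (2.1) also gives
$$0\le f(x_{k+1})-f^*-\ell_k\le\tfrac12\|d_k\|^2.$$
Now (1.2) follows from $\phi_k=f(x_k)-f^*-\ell_k-\|d_k\|^2/(2t_k)$. ∎

## 4 Cycles

We begin with a converse of Lemma 3.1. For points in convex position, the two inequalities (3.1) are the only restriction on an SQP sequence.

**Lemma 4.1.** *Let $h$ be a $C^\infty$ convex function with 1-Lipschitz gradient and $\min h=h(0)=0$, and let $a\ne0$. Let $x_0,\dots,x_N$ be points, let $B_k\succ0$, and put $d_k=x_{k+1}-x_k$. Suppose that for $0\le k<N$:*

*(a) $h(x_k)+\langle\nabla h(x_k),d_k\rangle\le\langle a,x_{k+1}\rangle\le-\langle B_kd_k,x_{k+1}\rangle$;*

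*(b) $x_k$ is outside the convex hull of $0$, $x_{k+1}$ and the points $x_j$ with $j<N$, $j\ne k$.*

*Then some problem in $\mathcal P$ has objective $\langle a,x\rangle$, Lagrangian $h$ and solution set $\{0\}$, and satisfies $y^*(x_k,B_k)=x_{k+1}$ for $k<N$. It is regular if, for each $k$, either the second inequality in (a) is strict or $\langle B_kd_k,a\rangle=0$.*

*Proof.* By (b), there is $w_k$ with $\langle w_k,x-x_k\rangle\le-2$ on that convex hull. Fix a nonnegative convex $C^\infty$ function $\chi$ on $\mathbb R$ that vanishes on $(-\infty,-1]$ and has $\chi'(0)=1$. Convexity gives $\chi(0)\le1$. Put $\psi_k(x)=\chi(\langle w_k,x-x_k\rangle)$. This function vanishes near $0$ and near each $x_j$ with $j<N$, $j\ne k$. Its linearization at $x_k$ is at most $-1$ at $x_{k+1}$.

For $\mu>0$, minimize $\langle a,x\rangle$ subject to the convex constraints
$$h(x)-\langle a,x\rangle\le0, \tag{4.1}$$
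$$g_k(x):=\langle a+B_kd_k,x_{k+1}-x\rangle+\mu\sum_{j\ne k}\psi_j(x)\le0\qquad(0\le k<N), \tag{4.2}$$
$$\pm\tfrac12\|a\|x^{(i)}-\langle a,x\rangle+\mu\sum_j\psi_j(x)\le0\qquad(1\le i\le n). \tag{4.3}$$
By (a), the origin is feasible. It is a K-T point with multiplier $1$ on (4.1) and $0$ elsewhere, so the Lagrangian is $h$. By (4.3), it is a sharp minimum.

Linearize the constraints at $x_k$ and evaluate them at $x_{k+1}$. Constraint (4.1) holds by (a). Constraint $g_k$ holds with equality and has gradient $-(a+B_kd_k)$. Every other constraint contains $\mu\psi_k$, so it holds once $\mu$ is large. Thus $x_{k+1}$ satisfies the K-T conditions of the subproblem, with multiplier $1$ on $g_k$.

Under the last hypothesis of the lemma, $\delta a$ is a Slater point for small $\delta>0$. ∎

**Theorem 4.1.** *Let $n\ge3$, and let $B,B'\succ0$ be nonproportional. Then some regular problem has a cycle with $B_k\in\{B,B'\}$.*

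*Proof.* Diagonalize the two forms simultaneously, choose two generalized eigenvectors with different eigenvalues, and rescale them. On the plane $\Pi$ that they span, the forms become positive multiples of $\operatorname{diag}(\kappa,1)$ and $\operatorname{diag}(1,\kappa)$ for some $\kappa>1$.

In these coordinates let $\gamma(s)=\exp(-\varepsilon\sin4s)(\cos s,\sin s)$. For small $\varepsilon>0$, this is a strictly convex closed curve around $0$. For each $s$, one of the two diagonal matrices, say $D$, satisfies
$$\exp(2\varepsilon\sin4s)\,\gamma'(s)^{\mathsf T}D\gamma(s)=-4\varepsilon\nu\cos4s-\tfrac{\kappa-1}2|\sin2s|$$
with some $\nu\in[1,\kappa]$. If $|\sin2s|\le\frac12$, then $\cos4s\ge\frac12$ and the right side is at most $-2\varepsilon$. Otherwise it is at most $4\varepsilon\kappa-(\kappa-1)/4$. For small fixed $\varepsilon$, it is therefore uniformly negative.

Put $x_k=\gamma(2\pi k/N)$ with $N$ large. By Taylor's formula we can choose $B_k\in\{B,B'\}$ with $\langle B_kd_k,x_{k+1}\rangle<0$. Apply Lemma 4.1 with $h=0$ and a nonzero $a\perp\Pi$. ∎

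For scalar matrices we add a coordinate that absorbs the changes in the distance to the solution. A condition on a whole period can then replace the condition on each step.

**Lemma 4.2.** *Let $n\ge4$. Let $t_k\in(0,t_+]$ and $u_k\in\mathbb R$ have period $P\ge2$, and put*
$$E=\sum_{k=0}^{P-1}e_{t_k}(u_k,u_{k+1}),\qquad\Gamma=\sum_{k=0}^{P-1}(u_{k+1}-u_k)^2 .$$

*1) If $E<0$, some regular problem has a cycle with steps $t_k$.*

*2) If $\delta>\max\{E,0\}$, some regular problem has an SQP sequence with steps $t_k$, with $x_0\notin S^*$, and with*
$$\sum_{k\ge1}|\phi_k|\ge\frac{\Gamma}{6t_+\delta}\operatorname{dist}(x_0,S^*)^2 .$$

*In both cases $h(x)=\frac12(x^{(1)})^2$.*

*Proof.* Write $E_k=e_{t_k}(u_k,u_{k+1})$. We choose $R$ and $s_0=0,s_1,\dots,s_N$ so that the numbers $v_k=(R^2-s_k-u_k^2)^{1/2}$ are positive and
$$E_k-(s_{k+1}-s_k)+(v_{k+1}-v_k)^2<0\qquad(0\le k<N). \tag{4.4}$$

In case 1), take $N=P$ and $s_{k+1}-s_k=E_k-E/P$, so that $s_N=0$. Perturb $s_1,\dots,s_{N-1}$ slightly to make $s_0,\dots,s_{N-1}$ distinct. Then (4.4) holds for large $R$, because $v_{k+1}-v_k=O(1/R)$.

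In case 2), take $N=KP+1$, $R^2=2K\delta$ and $\omega=(\delta-E)/P$. Choose distinct $s_k$ successively, with
$$E_k+\omega/2<s_{k+1}-s_k<E_k+\omega.$$
As $K\to\infty$ we have $v_k^2\ge K\delta-O(1)$ and $v_{k+1}^2-v_k^2=O(1)$, uniformly in $k$. So (4.4) holds for large $K$.

In both cases put $z_{k+1}=u_ku_{k+1}-\frac12u_k^2$ and $z_0=z_N$, and define
$$x_k=\big(u_k,\ v_k,\ \varepsilon(u_k^2+v_k^2),\ \varepsilon z_k,\ 0,\dots,0\big),\qquad\langle a,x\rangle=x^{(4)}/\varepsilon .$$
We check Lemma 4.1 with $h(x)=\frac12(x^{(1)})^2$ and $B_k=I/t_k$. The first inequality in (a) is an equality. The second, multiplied by $2t_k$, reads
$$2t_kz_{k+1}+\|x_{k+1}\|^2-\|x_k\|^2+\|d_k\|^2\le0 .$$
Its left side differs from that of (4.4) by $O(\varepsilon^2)$, so it holds strictly for small $\varepsilon>0$. The first three coordinates of $0$ and of the $x_k$ are distinct points of a paraboloid, apart from $x_N=x_0$ in case 1). This gives (b), and 1) is proved.

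In case 2), we have $0<\|x_0\|^2\le3K\delta$ for small $\varepsilon$. Also $f(x_1)=z_1=z_N=f(x_N)$, so (2.2) gives $\sum_{k=1}^{N-1}|\phi_k|\ge K\Gamma/(2t_+)$. This proves 2). ∎

## 5 Convergence

We first treat general update rules.

**Theorem 5.1.** *Consider an update rule with index $\sigma$.*

*1) If $\sigma>0$, then on every problem in $\mathcal P$, every SQP sequence with admissible steps converges to an optimal solution. Moreover (1.2) holds with $C$ depending only on the rule.*

*2) If $\sigma\le0$ and $n\ge4$, no such $C$ exists, even for regular problems.*

*3) If $\sigma<0$ and $n\ge4$, some regular problem has a cycle with admissible steps.*

*Proof.* 1) Fix $\eta$ with $0<2\eta<\min\{\sigma,t_-,1\}$. For an admissible sequence $(t_k)$, define
$$\theta_0=1-\eta,\qquad\pi_k=1-t_k+\theta_k-\eta,\qquad\theta_{k+1}=1-\eta-\frac{(1-t_k)^2}{\pi_k}.$$
The numbers $\pi_0,\dots,\pi_k$ are the pivots of Gaussian elimination for $J(t_0,\dots,t_k)-2\eta I\succ0$, so they are positive. It follows that $\theta_k\le1$ and
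$$M_k-\eta I=\begin{pmatrix}\pi_k&t_k-1\\t_k-1&(1-t_k)^2/\pi_k\end{pmatrix}\succeq0 .$$

We show by induction that $\theta_k\ge\eta$. This holds for $k=0$. If $t_k<1$, then $\pi_k\ge1-t_k$, and hence $\theta_{k+1}\ge t_k-\eta\ge\eta$. If $t_k\ge1$, we use reflexivity. The sequence $(t_0,\dots,t_k,t_k)$ is admissible, so its last pivot $1-t_k+\theta_{k+1}-\eta$ is positive. Again $\theta_{k+1}\ge\eta$. Theorem 3.1 now applies.

2) and 3). Take a finite admissible sequence and a unit vector $u$. By connectedness and reflexivity, we can append at least one step so as to close the sequence into an admissible period. Put $u_k=0$ in the new positions. In Lemma 4.2 we then have $E=\langle Ju,u\rangle$, which can be made smaller than any number exceeding $\sigma$. This proves 3).

If $\sigma\le0$, we can arrange $E<\delta$ for any $\delta\in(0,t_-/4)$. The inequality
$$e_t(u,u')\ge\tfrac t2u^2-2t(u'-u)^2$$
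gives $E\ge t_-/2-2t_+\Gamma$, so $\Gamma\ge t_-/(8t_+)$. Letting $\delta\to0$ in Lemma 4.2 proves 2). ∎

The explicit criteria rest on one factorization. For $0<r<\frac12$ put
$$q=1-r+r^2,\qquad T=1/q,\qquad\theta=rT .$$
As $r$ increases, $q$ decreases from $1$ to $\frac34$. We have $1-\theta=(1-r)^2T$, and
$$M(t,\theta,\theta)[a,b]=(1-\theta)\Big\|b-\frac{1-t}{1-\theta}\,a\Big\|^2+\frac{(T-t)(t-r^2T)}{1-\theta}\|a\|^2. \tag{5.1}$$
Thus $M(t,\theta,\theta)\succ0$ for $r^2T<t<T$. At the endpoints the form is nonnegative, and it vanishes exactly when
$$b=\frac{a}{1-r}\quad(t=r^2T),\qquad b=-\frac{ra}{1-r}\quad(t=T). \tag{5.2}$$

**Theorem 5.2.** *Let $n\ge4$, and let $\mathcal B$ be a nonempty compact set of symmetric positive definite matrices. Let $\beta_-$ and $\beta_+$ be the minimum and maximum of the least eigenvalue on $\mathcal B$. For SQP sequences with $B_k\in\mathcal B$ on problems in $\mathcal P$, the following are equivalent.*

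*1) Every sequence converges to an optimal solution.*

*2) Every sequence satisfies (1.1).*

*3) No regular problem has a cycle.*

*4) The members of $\mathcal B$ are proportional, and (1.3) holds.*

*When these hold, (1.2) is valid with $C$ depending only on $\mathcal B$ if and only if the second inequality in (1.3) is strict. The sufficiency statements hold for every $n$.*

*Proof.* Clearly 1) implies 2), and 2) implies 3) by (2.2). By Theorem 4.1, statement 3) forces proportionality.

We may therefore write the members of $\mathcal B$ as $\beta A$. After an orthogonal change of variables, $A$ is diagonal, $A\succeq I$ and $A_{11}=1$. The substitution $\tilde x=A^{1/2}x$ replaces $\beta A$ by $\beta I$, preserves $\phi$, and maps $\mathcal P$ into $\mathcal P$. Its inverse preserves the function $\frac12(x^{(1)})^2$, which is the Lagrangian in all the examples used below. So we may assume $A=I$. Put $t_+=1/\beta_-$ and $t_-=1/\beta_+$.

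If $\frac34<\beta_-<1$, take $r=\frac12-\sqrt{\beta_--3/4}$. Then $T=t_+$, and the second inequality in (1.3) says exactly that $t_-\ge r^2T$. If it is strict, a slightly larger $r$ gives $[t_-,t_+]\subset(r^2T,T)$. If $\beta_-\ge1$, then (1.3) is strict, and the same inclusion holds for small $r$.

*The strict case.* By (5.1), Theorem 3.1 applies with $\theta_k=\theta$. It gives 1) and (1.2).

*The case of equality.* Now $[t_-,t_+]=[r^2T,T]$. Take $\theta_k=\theta$ and fix $x^*\in S^*$. By Lemma 3.2, $V_k$ converges, $(x_k)$ is bounded, and each term on the right of (3.2) tends to zero. We claim that $p_k\to0$.

Otherwise, along a subsequence, $(x_k,x_{k+1},x_{k+2},t_k,t_{k+1})$ converges to some $(z_0,z_1,z_2,\tau_0,\tau_1)$ with $g_0\ne0$, where $g_i=\nabla h(z_i)$. In the limit, $2h(z_i)=\|g_i\|^2$ for $i=0,1,2$. Since $b_k\to0$, for $i=0,1$ the point $z_{i+1}$ minimizes the nonnegative function
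$$y\mapsto h(z_i)+\langle g_i,y-z_i\rangle+\tfrac12\|y-z_i\|^2-h(y).$$
Hence $g_{i+1}=g_i+z_{i+1}-z_i$, and so $M(\tau_i,\theta,\theta)[g_i,g_{i+1}]=0$. By (5.1) and (5.2),
$$g_{i+1}=\omega_ig_i,\qquad\omega_i\in\Big\{\frac1{1-r},\,-\frac r{1-r}\Big\}.$$
Because $r<\frac12$, the numbers $1,\omega_0,\omega_0\omega_1$ are distinct. At each of them, the strictly convex quadratic
$$\alpha\mapsto\|z_0-x^*+(\alpha-1)g_0\|^2+\theta\alpha^2\|g_0\|^2$$
takes the value $\lim V_k$. This is impossible, so $p_k\to0$. Then (5.1) gives $d_k\to0$, and Lemma 3.3 applies. We have proved that 4) implies 1).

*Necessity.* Suppose first that $\beta_-\le\frac34$. Apply Lemma 4.1 with $h=\frac12(x^{(1)})^2$, $\langle a,x\rangle=x^{(2)}$ and $B_k=\beta_-I$ to the two alternating points $(\pm1,-\frac32,0,\dots,0)$. Condition (a) reads $-\frac32\le-\frac32\le-2\beta_-$. Condition (b) is clear, and $\langle B_kd_k,a\rangle=0$. So 3) fails.

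Suppose next that $\frac34<\beta_-<1$, $t_+=T$ and $t_-\le r^2T$. Consider free switching between $t_-$ and $t_+$, and take
$$(t_k,u_k)=\big(t_-,\,(1-r)^{-k}\big)\quad(k<0),\qquad(t_k,u_k)=\Big(T,\,\Big(\frac{-r}{1-r}\Big)^k\Big)\quad(k\ge0).$$
The sequence $(u_k)$ is square-summable. If $t_-=r^2T$, then (2.3) and (5.2) give
$$e_{t_k}(u_k,u_{k+1})=\theta(u_{k+1}^2-u_k^2)\quad\text{for all }k. \tag{5.3}$$
The sum is zero, so $\sigma\le0$ by (2.4), and Theorem 5.1 excludes a uniform bound (1.2).

For $k<0$ the term $e_t(u_k,u_{k+1})$ is strictly increasing in $t$. If $t_-<r^2T$, the sum is therefore negative. Then $\sigma<0$, and Theorem 5.1 gives a cycle. Thus 3) implies 4). ∎

The test sequence just used jumps from a small step to a large one. We finally determine how gradual that passage must be. For $0\le t<1$ and $w\ge0$, let
$$F(t,w)=1-\frac{(1-t)^2}{1-t+w}=t+\frac{(1-t)w}{1-t+w}.$$
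The function $F$ is concave and strictly increasing in each variable, and $t\le F(t,w)\le t+w$. The matrix $M(t,w,w')$ is positive definite if $w'<F(t,w)$. If $w'=F(t,w)$, it is positive semidefinite, with kernel spanned by
$$\Big(\frac{1-t}{1-t+w},\ 1\Big). \tag{5.4}$$

Fix $\rho\ge2$. On $[0,\rho)$ define
$$W^{0}=0,\qquad W^{j+1}(t)=F\big(t/\rho,\,W^{j}(t/\rho)\big).$$
By induction, these functions are concave and nondecreasing, increase with $j$, and are at most $t/(\rho-1)$. Their limit $W_\rho$ is a concave function, given by a continued fraction. It satisfies
$$W_\rho(\rho t)=F(t,W_\rho(t))\quad(0\le t<1),\qquad\frac t\rho\le W_\rho(t)\le\frac t{\rho-1}\quad(0\le t<\rho). \tag{5.5}$$
In particular, $W_\rho$ is continuous and strictly increasing.

**Theorem 5.3.** *Let $0<r<\frac12$, $T=1/(1-r+r^2)$ and $\rho\ge2$. Consider steps satisfying*
$$\inf_kt_k>0,\qquad t_k\le T,\qquad t_{k+1}\le\rho t_k. \tag{5.6}$$
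*If $W_\rho(T)\ge rT$, then on every problem in $\mathcal P$, every SQP sequence with such steps converges to an optimal solution, and (1.2) holds with $C$ depending only on $r$, $\rho$ and $\inf t_k$. If $W_\rho(T)<rT$ and $n\ge4$, some regular problem has a cycle with such steps.*

*Proof.* Write $W=W_\rho$. Suppose $W(T)\ge rT$, and put $\kappa=rT/W(T)\le1$ and $t_-=\inf t_k$. On the compact set of pairs $t,t'\in[t_-,T]$ with $t'\le\rho t$, consider
$$M^0=M\big(t,\kappa W(t),\kappa W(t')\big).$$

If $t<1$, concavity of $F$ and (5.5) give
$$F(t,\kappa W(t))\ge\kappa W(\rho t)\ge\kappa W(t').$$
So $M^0\succeq0$, and $M^0$ can be singular only when $t'=\rho t$.

If $1\le t\le T$, concavity of $W$ gives $\kappa W(t)\ge rt$, so $M^0\succeq M(t,rt,rT)$. The latter matrix is affine in $t$, positive definite at $t=1$, and positive semidefinite at $t=T$. In view of (5.2), $M^0$ is singular here only when $t=t'=T$.

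We next check that $M^1=\operatorname{diag}(t^{-4},-t'^{-4})$ is positive on the kernel of $M^0$. For $t=t'=T$, this follows from (5.2) and $r/(1-r)<1$. For $t'=\rho t$, we have $t\le T/2<\frac23$ and $\kappa W(t)\le t$. The first entry of (5.4) is then at least $1-t>\frac13>\rho^{-2}$, as required.

By compactness, for small $\varepsilon>0$ there is $\eta>0$ with $M^0+\varepsilon M^1\succeq\eta I$ for all the pairs. Apply Theorem 3.1 with
$$\theta_k=\kappa W(t_k)+\varepsilon t_k^{-4},$$
which lies in $[0,1]$ when $\varepsilon$ is small.

Now suppose $W(T)<rT$. For positive integers $j$ and $K$, put $t_k=T$ for $k\ge0$ and $t_k=T\rho^{\max\{k,-j\}}$ for $k<0$. Define $u$ in three pieces.

- For $k\ge0$, let $u_k=(-r/(1-r))^k$. As in (5.3), these steps contribute $-rT$ to the left side of (2.4).
- For $-j\le k<0$, let $u_k=(1-t_k)u_{k+1}/(1-t_k+W(t_k))$, so that $0<u_k\le1$. By (2.3), (5.4) and (5.5), these steps contribute $W(T)-W(t_{-j})u_{-j}^2\le W(T)$.
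- In the preceding $K$ steps, let $u$ rise linearly from $0$ to $u_{-j}$, and let it vanish earlier. Since $u(2u'-u)\le u'^2\le1$, these steps contribute at most $1/K+KT\rho^{-j}$.

The total is negative if first $K$ and then $j$ are large. The relation $t'\le\rho t$ on $[T\rho^{-j},T]$ is therefore an update rule with $\sigma<0$, and Theorem 5.1 gives a cycle. ∎

**Corollary 5.1.** *Assume (A1), and let $B_k=\beta_kI$ with $\inf\beta_k>\frac34L$ and $\sup\beta_k<\infty$. If $\beta_{k+1}\ge\beta_k/2$ for all $k$, every SQP sequence converges to an optimal solution and $\sum|\phi_k|<\infty$. For $n\ge4$, this is false with $3$ in place of $2$.*

*Proof.* With $L=1$, choose $r<\frac12$ such that $1-r+r^2\le\inf\beta_k$. By (5.5), $W_2(T)\ge T/2>rT$, which proves the first assertion. On the other hand, $T<\frac43$ and (5.5) give
$$W_3(T)\le F\big(\tfrac49,\tfrac29\big)=\tfrac{38}{63}<\tfrac23,$$
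while $rT\to\frac23$ as $r\to\frac12$. For $r$ close to $\frac12$, Theorem 5.3 gives a cycle. ∎

We have not determined the exact conditions for $n\le3$. For a general rule with $\sigma=0$, Theorem 5.1 settles (1.2) but not convergence, and both outcomes occur. The single step $4/3$ has $\sigma=0$ and can cycle. The case of equality in (1.3) also has $\sigma=0$, and it always converges.
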